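\documentclass[letterpaper,10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A short proof of the computable rate bound\\ for ratio consensus algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The aim of this note is to give a short, self-contained proof of Gerencs\'er's computable bound \cite{G} on the almost sure convergence rate of ratio consensus with i.i.d.\ column-stochastic updates. Earlier proofs need the reciprocals of the weights to be sub-exponential along the whole timeline, and obtain this from the work of Gerencs\'er and Gerencs\'er \cite{GG}. We show that this step can be omitted. It is enough to inspect the process at the sampling times of Iutzeler et al.\ \cite{ICH}, where the weights are trivially bounded below. The same times show that the bound is strictly negative, without Perron--Frobenius theory. As a by-product, the logarithmic moment condition of \cite{G} is removed.
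\end{abstract}

\section{Introduction}

\emph{Ratio consensus} goes back to the \emph{push-sum} protocol of Kempe et al.\ \cite{KDG} and to its generalization, the \emph{weighted gossip} of B\'en\'ezit et al.\ \cite{BBTTV}. The nodes of a directed network are to find the average of their inputs. Each node keeps a value and a weight, forwards the same fractions of both to its neighbors, and reports their quotient. In contrast with classic gossip \cite{BGPS}, the update matrices need only be column-stochastic. The price is that the analysis has to deal with a random denominator, which may be very small.

For i.i.d.\ updates taken from a finite set of matrices with positive diagonals, Iutzeler et al.\ \cite{ICH} bounded the almost sure (a.s.) rate of convergence through the spectral radius of an explicit matrix, along a random sequence of times. The exact rate was identified in \cite{GG} as a gap between Lyapunov exponents. Following a route indicated there, Gerencs\'er \cite{G} proved the bound of \cite{ICH} for the \emph{full timeline} and under much weaker conditions. This is the theorem we are concerned with.

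The proof in \cite{G} estimates the numerator and the denominator separately. For the denominator it imports \cite[Lemma~44]{GG}, which compares the rows of a long random matrix product under a logarithmic moment condition on the smallest positive entries. The later bounds in \cite{GK1}, \cite{GK2} and the recent Markovian extension \cite{GK3} rest on the same lemma, and \cite{GS} generalizes it. To our knowledge, every earlier proof for the full timeline uses a sub-exponential estimate of this kind.

Our purpose is to show that no such estimate is needed. Just after a block of updates whose product is bounded below, the weights are bounded below too. An error bound valid at that moment remains valid forever, whatever happens to the weights later. By the law of large numbers the last such moment before time $n$ is $n-o(n)$, so nothing is lost in the exponent.

The ingredients are known, and the closest earlier argument is that of \cite{ICH}. The sampling times, the second moment identity and the monotonicity of the maximal error all appear there, as Proposition~1, equation~(11) and Lemma~6 of the arXiv version. For monotonicity see also \cite{BBTTV} and \cite[Lemma~18]{GG}. In \cite{ICH}, however, monotonicity serves to prove convergence, and the rate is obtained only at the sampling times. The contribution here is to observe that it carries the \emph{rate} to all times, and that a single minorization, which needs no finiteness, diagonal or moment condition, yields both inequalities of the theorem. The only non-elementary fact used in the proof is the law of large numbers for coin tosses.

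\section{Technical setup and main result}
\label{sec:setup}

Consider $p$ agents with initial values $x_0\in\mR^p$ and initial weights $w_0=\one$, the all-ones vector. The target is $\bar x=\one^\top x_0/p$. Given random non-negative column-stochastic matrices $A_1,A_2,\dots$, the algorithm computes
\[
x_n=M_nx_0,\qquad w_n=M_n\one,
\]
where $M_n=A_n\cdots A_1$ and $M_0=I$. The matrices will be \emph{allowable}, that is, without zero rows or columns. Hence all weights $w_n^i$ are positive, and the readouts $x_n^i/w_n^i$ are defined.

Put $J=\one\one^\top/p$ and
\[
N_n=M_n(I-J),\qquad y_n=x_n-\bar x w_n=N_nx_0 .
\]
The total error at time $n$ is then
\begin{equation}
\label{eq:error}
D_n=\sum_{i=1}^p\left|\frac{x_n^i}{w_n^i}-\bar x\right|
=\sum_{i=1}^p\frac{|y_n^i|}{w_n^i}.
\end{equation}
Column-stochasticity gives $JM_n=J$, and therefore
\begin{equation}
\label{eq:mass}
Jw_n=\one,\qquad JN_n=0 .
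\end{equation}

Inequalities between vectors or matrices are meant entrywise. For a vector or a matrix $X$, we write $\|X\|$ for the sum of the absolute values of its entries. The Kronecker square is $X^{\otimes2}=X\otimes X$, the spectral radius is $\rho(\cdot)$, and $\log0=-\infty$.

\begin{theorem}
\label{thm:main}
Suppose that Assumption~\ref{ass} below holds. Let
\[
R=\mE(A_1^{\otimes2})(I-J)^{\otimes2},\qquad \eta_2=\log\rho(R).
\]
Then a.s., for every $x_0\in\mR^p$,
\[
\limsup_{n\to\infty}\frac1n\log\sum_{i=1}^p
\left|\frac{x_n^i}{w_n^i}-\bar x\right|\le\frac{\eta_2}{2}<0 .
\]
\end{theorem}

The proof consists of Lemmas~\ref{lem:times}, \ref{lem:path} and~\ref{lem:contr}, which are put together at the end of Section~\ref{sec:contr}.

\section{Primitivity and mixing times}
\label{sec:prim}

Besides the standing conditions on the updates, we ask only that all-to-all influence has a chance to occur.

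\begin{assumption}
\label{ass}
The $p\times p$ matrices $(A_n)$, $n\ge1$, have the following properties:
\begin{itemize}
\item They are non-negative, allowable and column-stochastic.
\item They are independent and identically distributed.
\item $\mP(M_l>0)>0$ for some $l\ge1$.
\end{itemize}
\end{assumption}

The first two conditions are also imposed in \cite{G}. In place of the third, the law of $A_1$ is required there to be fully supported on a \emph{primitive} set $\cA$, meaning that some finite product of members of $\cA$ is strictly positive. This case is covered by a routine continuity argument, given in the Appendix.

\begin{lemma}
\label{lem:support}
If $(A_n)$ is i.i.d.\ and the law of $A_1$ is fully supported on a primitive set, then $\mP(M_l>0)>0$ for some $l$.
\end{lemma}

Thus Theorem~\ref{thm:main} contains the main theorem of \cite{G}. That paper further assumes $\mE|\log\alpha_1|<\infty$, where $\alpha_1$ is the smallest positive entry of $A_1$. We will not need this.

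The event $\{M_l>0\}$ is the union of the events $\{M_l\ge J/m\}$, $m=2,3,\dots$ We can therefore fix $l\ge1$ and $\delta\in(0,1)$ with
\[
q:=\mP(M_l\ge\delta J)>0 .
\]

\begin{definition}
An integer $t\ge l$ is a \emph{mixing time} if
\begin{equation}
\label{eq:mix}
P_t:=A_tA_{t-1}\cdots A_{t-l+1}\ge\delta J .
\end{equation}
\end{definition}

\begin{lemma}
\label{lem:times}
Under Assumption~\ref{ass} there is a.s.\ an infinite sequence of mixing times $t_1<t_2<\cdots$ with $t_{k+1}/t_k\to1$.
\end{lemma}

\begin{proof}
For $t=l,2l,3l,\dots$ the events \eqref{eq:mix} are independent, each with probability $q$. By the strong law of large numbers they a.s.\ occur with limiting frequency $q$. If $t_k$ is the time of the $k$-th occurrence, this gives $k/(t_k/l)\to q>0$, and the claim follows.
\end{proof}

\section{A pathwise bound for the readouts}
\label{sec:path}

The following deterministic observation takes the place of the sub-exponential estimate on the weights.

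\begin{lemma}
\label{lem:path}
If $t$ is a mixing time, then
\[
D_n\le\frac p\delta\,\|y_t\|\qquad\text{for all } n\ge t .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:mix} and \eqref{eq:mass}, $w_t=P_tw_{t-l}\ge\delta Jw_{t-l}=\delta\one$. So with $c=\|y_t\|/\delta$ we have
\[
-c\,w_t\le y_t\le c\,w_t .
\]
Multiplying by the non-negative matrix $A_n\cdots A_{t+1}$ gives $-c\,w_n\le y_n\le c\,w_n$. Hence each of the $p$ terms in \eqref{eq:error} is at most $c$.
\end{proof}

No information on the weights between mixing times has been used. In fact, under Assumption~\ref{ass} their reciprocals need not be sub-exponential, as an example in the Appendix shows.

\section{Contraction on zero-sum vectors}
\label{sec:contr}

It remains to relate the decay of $N_n$ to the matrix $R$. The first part below is the second moment computation of \cite{ICH}. The second is Doeblin's classical contraction argument, applied at the mixing times.

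\begin{lemma}
\label{lem:contr}
Under Assumption~\ref{ass} the following hold:
\begin{itemize}
\item[(i)] For every $r>\sqrt{\rho(R)}$ we have $r^{-n}N_n\to0$ a.s.
\item[(ii)] $\rho(R)<1$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $N_1=A_1(I-J)$, and $N_n=A_n(I-J)N_{n-1}$ by \eqref{eq:mass}. Take Kronecker squares and then expectations. As $A_n$ is independent of $N_{n-1}$, induction gives
\begin{equation}
\label{eq:moment}
\mE(N_n^{\otimes2})=R^n,\qquad n\ge1 .
\end{equation}

(i) By \eqref{eq:moment}, $\mE[(N_n^{ij})^2]$ is the entry of $R^n$ in row $(i,i)$ and column $(j,j)$. The geometric series $\sum_n r^{-2n}R^n$ converges, because $\rho(R)<r^2$. Thus $\sum_n(r^{-n}N_n^{ij})^2$ has finite expectation. It is then a.s.\ finite, and its terms tend to $0$.

(ii) If $Q\ge0$ has all column sums equal to $s$, the triangle inequality gives $\|QX\|\le s\|X\|$. With $Q=A_n$ this shows that $\|N_n\|$ is non-increasing. At a mixing time $t$ we may take $Q=P_t-\delta J$, and \eqref{eq:mass} yields
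\[
\|N_t\|=\|(P_t-\delta J)N_{t-l}\|\le(1-\delta)\|N_{t-l}\| .
\]
By Lemma~\ref{lem:times} this happens infinitely often, so $N_n\to0$ a.s. Since $\|N_n\|\le\|I-J\|$, bounded convergence in \eqref{eq:moment} gives $R^n\to0$, that is, $\rho(R)<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:contr}(ii) says that $\eta_2<0$. Fix $r>\sqrt{\rho(R)}$ and an outcome for which Lemma~\ref{lem:times} and Lemma~\ref{lem:contr}(i) apply. For $n\ge t_1$ choose $k$ with $t_k\le n<t_{k+1}$. Then $t_k/n\to1$ as $n\to\infty$. For any $x_0$ we have $r^{-n}y_n\to0$, so Lemma~\ref{lem:path} gives, for all large $n$,
\begin{equation}
\label{eq:final}
D_n\le\frac p\delta\,\|y_{t_k}\|\le r^{t_k}=r^{n-o(n)} .
\end{equation}
Hence $\limsup_n\frac1n\log D_n\le\log r$ a.s. Let $r$ decrease to $\sqrt{\rho(R)}$ along a sequence. This proves the bound, also in the case $\rho(R)=0$.
\end{proof}

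\section{Relaxing independence}
\label{sec:erg}

The step from $y_n$ to the readouts used independence only through Lemma~\ref{lem:times}. The same reasoning shows, more generally, that dividing by the weights does not change the rate.

\begin{proposition}
\label{prop:erg}
Let Assumption~\ref{ass} hold with ``independent and identically distributed'' replaced by ``strictly stationary and ergodic''. Then a.s., for every $x_0\in\mR^p$,
\[
\limsup_{n\to\infty}\frac1n\log D_n
=\limsup_{n\to\infty}\frac1n\log\|y_n\| .
\]
\end{proposition}

\begin{proof}
Since $w_n^i\le p$, we have $\|y_n\|\le pD_n$, which gives one inequality. For the other, let $t_1<t_2<\cdots$ list all the mixing times. The indicators of \eqref{eq:mix} form a stationary ergodic sequence, so by Birkhoff's ergodic theorem their averages converge a.s.\ to their mean $q$. Thus $k/t_k\to q>0$ and $t_{k+1}/t_k\to1$. Now take any $r>0$ such that $\log r$ exceeds the right hand side. Then $r^{-n}y_n\to0$, and \eqref{eq:final} follows as before.
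\end{proof}

For instance, the rate bound for hidden Markov updates in \cite[Theorem~1]{GK3} is stated under the condition $\mE|\log\alpha_1|^{4+\varepsilon}<\infty$. Its proof uses this condition only in the weight estimate \cite[Lemma~2]{GK3}. Proposition~\ref{prop:erg} can be used in place of that estimate, so the moment condition can be dropped there as well.

\section{Conclusion}

We have derived the bound $\eta_2/2<0$ of \cite{G} from the identity $\mE(N_n^{\otimes2})=R^n$ and the single inequality $P_t\ge\delta J$. Applied to the weights, this inequality controls all later readouts. Applied to zero-sum vectors, it gives $\rho(R)<1$. The row comparison lemma of \cite{GG} with its moment condition, the primitivity of tensor powers and the Perron--Frobenius theorem are no longer required.

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:support}]
Choose $B_1,\dots,B_l$ in the primitive set with $B_l\cdots B_1>0$. By continuity, the product stays strictly positive when each $B_j$ varies in a small enough neighborhood $U_j$. Full support gives $\mP(A_j\in U_j)>0$. By independence,
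\[
\mP(M_l>0)\ge\prod_{j=1}^l\mP(A_j\in U_j)>0 . \qedhere
\]
\end{proof}

\noindent\emph{An example with exponentially small weights.}
Let $a_n\in(0,1)$ be i.i.d.\ with $\mE\log(1/a_1)=\infty$, and set
\[
A_n=\begin{pmatrix}a_n& a_n/2\\ 1-a_n&1-a_n/2\end{pmatrix}.
\]
Assumption~\ref{ass} holds with $l=1$. The two weights add up to $2$, so $w_n^1\le2a_n$. Since $\sum_n\mP(a_n<e^{-n})=\infty$, the second Borel--Cantelli lemma shows that a.s.\ $w_n^1<2e^{-n}$ infinitely often. The sub-exponential estimate used in \cite{G} thus fails for this process, while Theorem~\ref{thm:main} applies.

\begin{thebibliography}{10}

\bibitem{G}
B.~Gerencs\'er, ``Computable convergence rate bound for ratio consensus algorithms,'' \emph{IEEE Control Systems Letters}, vol.~6, pp.~3307--3312, 2022. arXiv:2104.04802.

\bibitem{GG}
B.~Gerencs\'er and L.~Gerencs\'er, ``Tight bounds on the convergence rate of generalized ratio consensus algorithms,'' \emph{IEEE Transactions on Automatic Control}, vol.~67, pp.~1669--1684, 2022. arXiv:1901.11374.

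\bibitem{ICH}
F.~Iutzeler, P.~Ciblat, and W.~Hachem, ``Analysis of sum-weight-like algorithms for averaging in wireless sensor networks,'' \emph{IEEE Transactions on Signal Processing}, vol.~61, pp.~2802--2814, 2013. arXiv:1209.5912.

\bibitem{KDG}
D.~Kempe, A.~Dobra, and J.~Gehrke, ``Gossip-based computation of aggregate information,'' in \emph{Proc.\ 44th IEEE Symposium on Foundations of Computer Science}, pp.~482--491, 2003.

\bibitem{BBTTV}
F.~B\'en\'ezit, V.~Blondel, P.~Thiran, J.~Tsitsiklis, and M.~Vetterli, ``Weighted gossip: Distributed averaging using non-doubly stochastic matrices,'' in \emph{Proc.\ IEEE International Symposium on Information Theory}, pp.~1753--1757, 2010.

\bibitem{BGPS}
S.~Boyd, A.~Ghosh, B.~Prabhakar, and D.~Shah, ``Randomized gossip algorithms,'' \emph{IEEE Transactions on Information Theory}, vol.~52, pp.~2508--2530, 2006.

\bibitem{GK1}
B.~Gerencs\'er and M.~Kornyik, ``Low complexity convergence rate bounds for the synchronous gossip subclass of push-sum algorithms,'' \emph{IEEE Control Systems Letters}, vol.~8, pp.~1283--1288, 2024.

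\bibitem{GK2}
B.~Gerencs\'er and M.~Kornyik, ``Low complexity convergence rate bounds for push-sum algorithms with homogeneous correlation structure,'' arXiv:2507.16601, 2025.

\bibitem{GK3}
B.~Gerencs\'er and M.~Kornyik, ``On convergence rate bounds for Markovian push-sum algorithms,'' arXiv:2611.30824, 2026.

\bibitem{GS}
B.~Gerencs\'er and L.~Szemer\'edi, ``Convergence rate analysis of ratio consensus algorithms with column-allowable matrices,'' arXiv:2605.28455, 2026.

\end{thebibliography}

\end{document}
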